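# Type II chain graph models for categorical data: Every singularity on five variables

Claude

*Autonomous unpublished manuscript*

Chain graph models of type II (GMs II) for categorical variables need not be smooth. This work asks how complicated their singularities can be. We prove that one graph with five vertices, a star with three leaves and a directed arc into its centre, produces them all. For every point of every real algebraic set defined over $\mathbb Q$, there are numbers of levels and a strictly positive distribution at which the model is locally isomorphic to that set, up to smooth factors. No graph with fewer vertices has this property. We then classify the graphs in which the children with a non-complete set of neighbours are not adjacent to other children and, within a component, have no common parents. What matters is the largest number of cliques among the neighbours of a child. One clique gives smooth models. Two cliques give a restricted class of singularities, which excludes the cusp. Three or more give every singularity, if some variables are allowed to be constant. On the five-vertex graph, for suitable numbers of levels, the likelihood ratio statistic can have a chi-bar-square limit, and recognizing singular points is NP-hard when the numbers of levels are part of the input.

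*Keywords:* categorical variables; chain graph models; conditional independence; singularities; universality

## 1. Introduction

The chain graph models of Andersson, Madigan and Perlman [1], or graphical models of type II (GMs II), combine log-linear independences among responses with marginal independences between responses and explanatory variables. Drton [6] showed, by an example with four variables, that for categorical data this combination can destroy smoothness. Nicolussi and Colombi [13] gave graphical conditions under which a GM II is a marginal log-linear model [2], and hence smooth. Their first condition is that the neighbours of every child form a complete set. A way of restoring smoothness by weakening the independences is studied in [5].

Here we ask what a GM II looks like when that condition fails. The question matters for inference, because the limit law of the likelihood ratio statistic is determined by the local geometry of the model [7]. The familiar examples are crossings of smooth submodels, and one might hope for a short list of possibilities. We show that there is no such list, even for the hypothesis

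$$X_1\perp X_2\perp X_3\mid X_u,X_v,\qquad X_u\perp (X_1,X_2,X_3),\tag{1.1}$$

where the first statement is mutual independence and $X_u$ is binary. As the numbers of levels of the other four variables grow, this model displays every real algebraic singularity defined over $\mathbb Q$, up to smooth factors. For a class of graphs we also find exactly where this behaviour begins: it appears when the neighbours of a child have three cliques.

Results of this kind go back to Mnëv [12] and are known as Murphy's law after Vakil [15]; see also [11]. The closest works on conditional independence that we know of are the following. Boege [3] encodes the solvability of polynomial systems in Gaussian independence and dependence statements, with a number of variables that grows with the system. Clarke, Grace, Mohammadi and Motwani [4] find every matroid, as a restriction, in the stratification of certain complex varieties defined by independences with hidden variables. In (1.1) the list of independences is fixed, all variables are observed, and the singularities are those of the model itself at strictly positive distributions.

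Model (1.1) describes pairs of decompositions of a three-way array. Shitov [14] encodes polynomial systems in the decompositions of a *given* array. In our problem the array is free to move, so the encoding must be shown to survive every small deformation. This is the main step of the proof (Lemma 5). The planar construction from which we start is the classical one of von Staudt, also used in [3, 11, 12].

Section 2 fixes the language for comparing singularities. Section 3 recalls the GMs II and relates them to mixtures and to products of subspaces. Section 4 contains the main theorems and Section 5 their consequences for inference. The longer proofs are in the appendices.

## 2. Singularities

A *germ* $(X,x)$ is a subset $X$ of a real analytic manifold, considered near its point $x$. Two germs are *isomorphic* if there are analytic maps, defined near the base points, that restrict to mutually inverse bijections between neighbourhoods in the two sets.

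**Definition 1.** Two germs are *stably equivalent*, written $(X,x)\sim(Y,y)$, if $(X\times\mathbb R^a,(x,0))$ and $(Y\times\mathbb R^b,(y,0))$ are isomorphic for some $a,b\ge0$. An *algebraic germ* is a germ $(Z,z)$, where $Z\subseteq\mathbb R^n$ is the zero set of polynomials with rational coefficients and $z$ is any point of $Z$.

A germ is *smooth* if it is the germ of an analytic submanifold, and *singular* otherwise. Smoothness is invariant under stable equivalence. We omit base points when they are clear, and use the following facts throughout.

**Lemma 1.** *(a) If $\varphi$ is an analytic submersion, then $\varphi^{-1}(X)\sim X$ at corresponding points.*

*(b) Let $L(x)$ be an analytic matrix function whose rank is constant on $X$ near $x_0$, and let $L(x_0)w_0=0$. Then the germ of $\{(x,w):x\in X,\ L(x)w=0\}$ at $(x_0,w_0)$ is stably equivalent to $(X,x_0)$.*

**Proof.** In (a), $\varphi$ is a projection in suitable coordinates. In (b), a maximal invertible submatrix of $L(x_0)$ lets us solve analytically for some coordinates of $w$, and the others are free. □

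The *tangent cone* $\operatorname{Tan}(X,x)$ consists of the limits of $\tau_n(x_n-x)$ with $\tau_n>0$ and $x_n\to x$ in $X$. The derivative of an isomorphism maps tangent cone onto tangent cone, and is a linear isomorphism between their spans. Thus stably equivalent germs have linearly isomorphic tangent cones, up to factors $\mathbb R^a$.

**Definition 2.** A germ is of *linear type* if it is stably equivalent to the germ at $(0,0)$ of $\{(s,w):L(s)w=0\}$, for some analytic matrix function $L$.

Smooth germs are of linear type, and so are products of germs of linear type.

**Lemma 2.** *The tangent cone of a germ of linear type lies in the span of the lines through the origin that it contains. In particular the cusp $y^2=x^3$, whose tangent cone is a half-line, is not of linear type.*

**Proof.** The property is invariant under stable equivalence. The tangent cone of $\{L(s)w=0\}$ lies in $\mathbb R^a\times\ker L(0)$, and it contains both $\mathbb R^a\times\{0\}$ and $\{0\}\times\ker L(0)$. □

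## 3. Graphical models of type II

### 3.1. Graphs and Markov properties

We use the notation of [13]. A chain graph $G$ has ordered components $T_1,T_2,\dots$, with undirected arcs within components and directed arcs from earlier to later ones. For a subset $A$ of a component, $\operatorname{pa}(A)$ is its set of parents, $\operatorname{nb}(A)$ is the set of vertices outside $A$ joined to it by an undirected arc, and $\operatorname{Nb}(A)=A\cup\operatorname{nb}(A)$. The union of the components containing a parent of $T$ is $\operatorname{pa}_D(T)$. A *child* is a vertex with at least one parent. A *clique* is a maximal complete set.

Let the variable at vertex $v$ have $d_v$ levels. The model $M(G,d)$ is the set of strictly positive distributions that satisfy, for every component $T=T_h$ and every $A\subseteq T$,

$$\begin{aligned}
&\text{(C1)}&& T\perp \textstyle\bigl(\bigcup_{i<h}T_i\bigr)\setminus\operatorname{pa}_D(T)\mid \operatorname{pa}_D(T),\\
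&\text{(C2a)}&& A\perp T\setminus\operatorname{Nb}(A)\mid \operatorname{pa}_D(T)\cup\operatorname{nb}(A),\\
&\text{(C3b)}&& A\perp \operatorname{pa}_D(T)\setminus\operatorname{pa}(A)\mid\operatorname{pa}(A).
\end{aligned}$$

We allow $d_v=1$, which makes the variable constant. This convention is needed only to pass from a graph to an induced subgraph; see Remark 1.

**Definition 3.** A chain graph $G$ is *universal* if, for every algebraic germ $(Z,z)$, there are $d$ and $p\in M(G,d)$ such that $(M(G,d),p)\sim(Z,z)$.

For an undirected graph $F$, let $G_F$ be obtained by adding a vertex $v$ joined to all of $F$ by undirected arcs, a vertex $u$, and the arc $u\to v$. We write $3K_1$ for the graph with three isolated vertices, and $P_4$ and $C_4$ for the path and the cycle on four vertices.

**Example 1.** The model of $G_{3K_1}$ is (1.1). When $F$ consists of two isolated vertices, $G_F$ is the non-smooth example of [6].

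### 3.2. Critical children and mixtures

**Definition 4.** A child $v$ is *critical* if $\operatorname{nb}(v)$ is not complete. A chain graph has *isolated critical children* if no critical child has a child among its neighbours, and no two critical children in the same component have a common parent.

This class contains all the graphs $G_F$, and all the graphs satisfying condition (i) of [13, Theorem 4.1].

Let $\mathcal L(F)$ be the set of arrays $q(y)=\prod_K\psi_K(y_K)$, where $K$ runs over the cliques of $F$ and the potentials $\psi_K$ are positive. In logarithmic coordinates $\mathcal L(F)$ is a vector space and the map from potentials to arrays is a linear surjection, hence a submersion. Define

$$\mathcal X(F;k,r)=\Bigl\{(q_{x,i})\in\mathcal L(F)^{k\times r}:\ \sum_{i=1}^r q_{1,i}=\dots=\sum_{i=1}^r q_{k,i}\Bigr\}.$$

Its points are $k$ representations of one array as a mixture of $r$ terms.

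**Theorem 3.1.** *Let $G$ have isolated critical children. For a critical child $v$, let $F_v$ be the graph induced on $\operatorname{nb}(v)$ and let $k_v=\prod_{u\in\operatorname{pa}(v)}d_u$. Up to stable equivalence, the germs of $M(G,d)$ are exactly the germs of*

$$\prod_{v\ \mathrm{critical}}\mathcal X(F_v;k_v,d_v).$$

*For $G=G_F$ with $F$ not complete, the point $(q_{x,i})$ corresponds to the distribution proportional to $q_{x,i}(y)$, where $x,i,y$ are the values at $u,v,F$.*

The proof is in Appendix A.

### 3.3. Products of subspaces

Let $\Omega=\{1,2\}\times\{1,\dots,r\}$. We multiply vectors of $\mathbb R^\Omega$ entry by entry, with unit $\mathbf 1$, and put

$$\langle f\rangle=\sum_i f(1,i)-\sum_i f(2,i).$$

Orthogonal complements of subspaces of $\mathbb R^\Omega$, denoted by $\perp$, refer to the non-degenerate form $\langle fg\rangle$. For subspaces $A,B$, let $AB$ be the span of the products $ab$ with $a\in A$ and $b\in B$.

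In terms of potentials, $\mathcal X(3K_1;2,r)$ is given by the equations $\langle a_jb_lc_s\rangle=0$ in positive vectors $a_j,b_l,c_s\in\mathbb R^\Omega$. If the $c_s$ span the orthogonal complement of the products $a_jb_l$, these equations prevent the span of the products from growing under perturbation. The next theorem shows that this constraint is universal.

**Theorem 3.2.** *Let $(Z,z)$ be an algebraic germ. For every sufficiently large $r$ there are subspaces $A,B\subseteq\mathbb R^\Omega$ such that:*

1. *$\mathbf 1\in A\cap B$, and $\langle f\rangle=0$ for all $f\in AB$;*
2. *$\{f:fB\subseteq AB\}=A$ and $\{f:fA\subseteq AB\}=B$;*
3. *in the product of the Grassmannians containing $A$ and $B$, the germ at $(A,B)$ of*
$$\Sigma=\{(A',B'):\dim A'B'\le\dim AB\}$$
*is stably equivalent to $(Z,z)$.*

The proof is in Appendix B.

## 4. Universal GMs II

**Theorem 4.1.** *Let $F$ be one of $3K_1$, $P_4$, $C_4$, and let $(Z,z)$ be an algebraic germ. For every sufficiently large $r$ there are numbers of levels $d$, all at least two and with $d_u=2$ and $d_v=r$, such that every neighbourhood of the uniform distribution contains a point $p\in M(G_F,d)$ with*

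$$(M(G_F,d),p)\sim(Z,z).$$

*For $F=3K_1$, the three leaves may have any numbers of levels not smaller than $2r$.*

Let $\kappa(G)$ be the largest number of cliques of $F_v$ over the critical children $v$, with $\kappa(G)=1$ if there are none.

**Theorem 4.2.** *Let $G$ have isolated critical children.*

1. *If $\kappa(G)=1$, then $M(G,d)$ is smooth for every $d$.*
2. *If $\kappa(G)=2$, then every germ of every $M(G,d)$ is of linear type, so $G$ is not universal. The uniform distribution is a singular point whenever all $d_v\ge2$.*
3. *If $\kappa(G)\ge3$, then $G$ is universal.*

*Moreover, an arbitrary chain graph is universal if it has an induced subgraph $G_F$ in which $F$ has at least three cliques.*

Part 1 is contained in [13, Theorem 4.1], and the singularity in part 2 extends the example of [6]. They are included to complete the classification.

**Theorem 4.3.** *The smallest number of vertices of a universal chain graph is five.*

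The three theorems are proved in Appendix C.

**Example 2.** The graph of [13, Example 14] is $G_F$, where $F$ has vertices $3,4,5$ and the single arc $3-4$. Here $F$ has two cliques, so all singularities are of linear type. Removing the arc $3-4$ gives $G_{3K_1}$. A single step of backward selection can therefore lead from a model without cusps to a universal one.

**Example 3.** Suppose that every component is a tree and that, within a component, the children are pairwise non-adjacent and have no common parents. Then the cliques of $F_v$ are single vertices. The three cases of Theorem 4.2 occur when the largest number of neighbours of a child is at most one, exactly two, and at least three.

**Remark 1.** Part 3 of Theorem 4.2 makes some variables constant. If every variable must have at least two levels, it still holds up to retraction, a weakening introduced for Hilbert schemes by Jelisiejew [8].

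Indeed, some $F_v$ has an induced subgraph $F$ as in Theorem 4.1 (see Appendix C). Give $v$ and $F$ the levels of that theorem, and give all other variables two levels. Embed $\mathcal X(F;2,r)$ in $\mathcal X(F_v;k_v,r)$ by making the arrays constant in the extra variables and repeating the second mixture. Fixing the extra variables at their first level and keeping the first two mixtures is a left inverse. By Theorem 3.1, every algebraic germ is therefore a retract of a germ of the model, up to stable equivalence of both. Applying the derivatives of the two maps shows that the property in Lemma 2 passes to retracts. Taking the cusp, we see that the model has germs that are not of linear type. Thus the distinction between parts 2 and 3 does not depend on constant variables.

## 5. Consequences for inference

Consider testing $M(G,d)$ against the saturated model under multinomial sampling. The model is semialgebraic. By [7, Theorem 2.6, Lemma 3.3 and Remark 3.4], at a true distribution $p\in M(G,d)$ the likelihood ratio statistic converges in law to the squared Fisher distance from $\operatorname{Tan}(M(G,d),p)$ of a centred normal vector whose covariance is the inverse Fisher information. Although (1.1) contains no inequality, its tangent cones include those of inequality constrained hypotheses.

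**Corollary 5.1.** *Let $K=\{x:f_1(x)\ge0,\dots,f_s(x)\ge0\}$, where the $f_i$ are homogeneous polynomials of positive degree with rational coefficients. For suitable numbers of levels, model (1.1) has a point whose tangent cone is linearly isomorphic to $K$, up to factors $\mathbb R^a$. In particular, it has a point at which the likelihood ratio statistic converges to the mixture $\frac12\chi^2_\nu+\frac12\chi^2_{\nu+1}$ for some $\nu$.*

**Proof.** On $Z=\{(x,y):y_i^2=f_i(x)^3,\ i=1,\dots,s\}$ we have $x\in K$ and $|y|=O(|x|^{3/2})$ near the origin. Hence $\operatorname{Tan}(Z,0)=K\times\{0\}$, and Theorem 4.1 applies. If $K$ is a half-line, the tangent cone of the model is a half-space of a linear subspace, of codimension $\nu$ say. This gives the stated mixture for any information matrix; compare [7, Example 1.2]. □

**Corollary 5.2.** *Given the numbers of levels and a table of rational probabilities in model (1.1), it is NP-hard to decide whether the table is a singular point of the model.*

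**Proof.** It is NP-complete to decide whether positive integers $c_1,\dots,c_n$ admit signs with $\sum\pm c_i=0$ [9]. Let

$$Z=\Bigl\{x\in\mathbb R^{n+1}:x_0^2=x_1^2=\dots=x_n^2,\ \sum_{i\ge1}c_ix_i=0\Bigr\}.$$

If there are no such signs, $Z=\{0\}$. Otherwise $Z$ is a finite union of at least two lines, and is singular at $0$.

For $(Z,0)$, the construction in Appendices B and C takes polynomial time. The $c_i$ are built by repeated doubling, so Lemma 3 uses polynomially many rational vectors of polynomial bit length. The family $\mathcal J$ and the grids in Appendix B have polynomial size. The potentials are obtained by rational linear algebra, and the table has $2r(2r)^3$ cells. □

Variables with many levels can be traded for many binary variables.

**Corollary 5.3.** *Every algebraic germ is stably equivalent to a germ of some GM II in which all variables are binary.*

**Proof.** Use $G_{3K_1}$ with $r=2^s$ and with $2^{s+1}$ levels at each leaf. Replace $v$ by a complete set of $s$ binary children of $u$. Replace each leaf by a complete set of $s+1$ binary variables, joined to all those children. The Markov properties of the new graph are again (1.1). □

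The numbers of levels in our construction are large, and we have not tried to minimize them. The classification of graphs without isolated critical children also remains open.

## Appendix A: Proof of the reduction to mixtures

### Proof of Theorem 3.1

By (C1), a distribution in the model is a product of conditional distributions $p(y\mid x)$, one for each component $T$ given $\operatorname{pa}_D(T)$. Conditions (C2a) and (C3b) constrain these factors separately, so we may fix $T$. By the Hammersley–Clifford theorem [10], (C2a) says that $p(\cdot\mid x)\in\mathcal L(T)$ for every $x$.

Let $N$ be the set of non-children of $T$, and let $S$ run over the connected components of the graph induced on the children. Each $S$ is a single critical child or consists of non-critical children. In the second case $\operatorname{Nb}(S)$ is complete, because two adjacent vertices with complete neighbourhoods have the same neighbourhood. Condition (C2a) gives

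$$p(y\mid x)=\pi_0(y_N\mid x)\prod_S\pi_S(y_S\mid y_{\operatorname{nb}(S)},x).$$

It suffices to impose (C3b) on sets containing $N$. It then says that $\pi_0$ does not depend on $x$ and that, for $A\subseteq S$, the $A$-margin of $\pi_S$ depends on $x$ only through $x_{\operatorname{pa}(A)}$.

For non-critical $S$, these are linear conditions on $\pi_S$. Also, $\pi_S$ is a function on a complete set, so it does not affect membership in $\mathcal L(T)$. Such a $\pi_S$ ranges over a relatively open polytope, independently of the other factors, and we drop it.

For a critical child $v$, write $\pi_v(i\mid\cdot,x)$, where $x$ now denotes a configuration of $\operatorname{pa}(v)$. Denote one fixed configuration by $1$. Comparing $y_v=i$ with $y_v=1$ in an element of $\mathcal L(T)$ shows that

$$\pi_v(i\mid\cdot,x)/\pi_v(1\mid\cdot,x)\in\mathcal L(F_v).$$

Setting all children to level $1$ shows that $\pi_0\prod_v\pi_v(1\mid\cdot,x_{\operatorname{pa}(v)})\in\mathcal L(N)$. The sets $\operatorname{pa}(v)$ are disjoint, so we can vary one of them alone. Hence $\pi_v(1\mid\cdot,x)/\pi_v(1\mid\cdot,1)$ lies in $\mathcal L(N)$, and since it depends only on $\operatorname{nb}(v)$ it lies in $\mathcal L(F_v)$. Therefore

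$$q^v_{x,i}=\frac{\pi_v(i\mid\cdot,x)}{\pi_v(1\mid\cdot,1)}\in\mathcal L(F_v),\qquad g=\pi_0\prod_v\pi_v(1\mid\cdot,1)\in\mathcal L(N).$$

We have $q^v_{1,1}=1$, and $\sum_iq^v_{x,i}$ does not depend on $x$.

Conversely, take any $g\in\mathcal L(N)$, up to a scalar, and any points $q^v\in\mathcal X(F_v;k_v,d_v)$ with $q^v_{1,1}=1$. The array $g\prod_vq^v_{x_{\operatorname{pa}(v)},y_v}$ lies in $\mathcal L(T)$, and its $N$-margin does not depend on $x$. After normalization it satisfies all the conditions above. The two constructions are analytic and mutually inverse.

Finally, division by $q_{1,1}$ identifies $\mathcal X(F;k,r)$ with the product of $\mathcal L(F)$ and the subset where $q_{1,1}=1$. This proves the first assertion, and the formulas give the second. □

## Appendix B: Products of subspaces with a prescribed singularity

We first encode $(Z,z)$ in a configuration of vectors. Write $[m]=\{1,\dots,m\}$.

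**Lemma 3.** *There are vectors $w_1,\dots,w_m\in\mathbb R^4$ and a family $\mathcal Q$ of four-element subsets of $[m]$ such that:*

*(a) any two of the vectors are linearly independent, and any $m-4$ of them span $\mathbb R^4$;*

*(b) for $Q\in\mathcal Q$, the vectors $w_j$, $j\in Q$, span a space of dimension three;*

*(c) the germ at $(w_j)$ of $\mathcal W=\{(w'_j):\det(w'_j)_{j\in Q}=0\text{ for all }Q\in\mathcal Q\}$ is stably equivalent to $(Z,z)$.*

**Proof.** After introducing variables for intermediate results, we may assume that $Z$ is defined by equations

$$t_b=(1-t_a)t_c+t_at_d\tag{B.1}$$

in unknowns $t_2,\dots,t_n$ and constants $t_0=0$, $t_1=1$. Indeed, $c=0$ gives products, and also equalities if $a=1$. The equation $t_e=1-t_e$ gives the constant $1/2$. Then $a=e$ gives midpoints, and $t_s=t_c+t_d$ says that two midpoints agree. These operations express every polynomial equation with rational coefficients.

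In the projective plane consider the labelled points $P_{ij}=(t_i,t_j,1)$, $0\le i,j\le n$, evaluated at $z$, together with $X=(1,0,0)$ and $Y=(0,1,0)$. Impose collinearity of the following triples:

- $(P_{00},P_{11},P_{ii})$ for $i\ge2$;
- $(P_{ii},Y,P_{ij})$ and $(P_{jj},X,P_{ij})$ for $i\ne j$;
- $(P_{0c},P_{1d},P_{ab})$ for each equation (B.1).

A triple with a repeated label comes from a trivial equation and is discarded. In every triple the first two points are distinct.

In a nearby configuration, a unique projective transformation returns the frame $P_{00},P_{11},X,Y$ to its original position. The first two kinds of triples then say that $P_{ij}=(t'_i,t'_j,1)$ for some $t'$, and the third kind says that $t'\in Z$. Thus the configurations of vectors in $\mathbb R^3$ with these collinearities form a germ stably equivalent to $(Z,z)$.

Lift these vectors to $\mathbb R^4$ by appending distinct integers as fourth coordinates, and add the vector $w_*=(0,0,0,1)$. Let $\mathcal Q$ consist of the triples above, each enlarged by $w_*$. Add eight further integer vectors, any four independent and none parallel to an earlier vector. Then (a) and (b) hold.

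For (c), apply a linear map, depending analytically on $w'_*$, that returns $w'_*$ to $w_*$. The determinantal equations become the collinearities above. The vector $w'_*$, the fourth coordinates and the eight further vectors are free. □

### The construction

Let $\mathcal J$ consist of the singletons and pairs in $[m]$, the members of $\mathcal Q$, the complements of all these sets, and $[m]$ itself. Let $E$ be a vector space with basis $e_{I,\lambda}$, where $I\in\mathcal J$ and $\lambda\in\{1,2\}$. For $j\in[m]$ and $J\subseteq[m]$ put

$$E_j=\operatorname{span}\{e_{I,\lambda}:j\in I\},\qquad U_j=\mathbb Rw_j\oplus E_j\subseteq\mathbb R^4\oplus E,$$

$$E_J=\sum_{j\in J}E_j,\qquad U_J=\sum_{j\in J}U_j.$$

For a pair $(\xi,\eta)\in(\mathbb R^4\oplus E)\times E$, let $\alpha_{I,\lambda}$ and $\beta_{I,\lambda}$ be the $e_{I,\lambda}$-coordinates of $\xi$ and $\eta$.

In each $U_j\times E_j$, with the given bases, take the grid of points at which $\alpha_{[m],1}=\beta_{[m],1}=1$ and the remaining $D$ coordinates are positive integers with sum at most $D+3$. A polynomial of degree at most three in $D$ variables is determined by its values on this grid. Consequently:

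$(*)$ *a bihomogeneous form of total degree at most three that vanishes on the grid vanishes on $U_j\times E_j$.*

List the points of all the grids, each labelled by its $j$, with repetitions to reach any sufficiently large length $r$. Assign the $i$th point to both $(1,i)$ and $(2,i)$. Each $\omega\in\Omega$ now carries a point $(\xi_\omega,\eta_\omega)$ and a label. Let $\Omega_J$ be the set of $\omega$ whose label is in $J$, and write $\Omega_j=\Omega_{\{j\}}$.

Let $A\subseteq\mathbb R^\Omega$ consist of the linear forms in $\xi$, evaluated at these points, and let $B$ consist of the linear forms in $\eta$. Then $AB$ consists of the evaluated bilinear forms. The vectors $\alpha_{I,\lambda}\in A$ and $\beta_{I,\lambda}\in B$ are positive on $\Omega_I$ and zero elsewhere. By $(*)$,

$$\dim A|_{\Omega_J}=\dim U_J,\qquad \dim B|_{\Omega_J}=\dim E_J.$$

Again by $(*)$, a bilinear form $\sum\ell_{I,\lambda}(\xi)\beta_{I,\lambda}$ vanishes on $\Omega$ exactly when each $\ell_{I,\lambda}$ vanishes on $U_I$. Hence

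$$\dim AB=2\sum_{I\in\mathcal J}\dim A|_{\Omega_I}.\tag{B.2}$$

**Lemma 4.** *Let $J\in\mathcal J$ and $f\in\mathbb R^{\Omega_J}$. If $f\beta_{J,1}$ and $f\beta_{J,2}$ belong to $(AB)|_{\Omega_J}$, then $f\in A|_{\Omega_J}$. If $f\alpha_{J,1}$ and $f\alpha_{J,2}$ belong to $(AB)|_{\Omega_J}$, then $f\in B|_{\Omega_J}$.*

**Proof.** Write $f\beta_{J,\lambda}=L_\lambda$ on $\Omega_J$, with bilinear forms $L_1,L_2$. By $(*)$, the identity $\beta_{J,2}L_1=\beta_{J,1}L_2$ holds on $U_j\times E_j$ for each $j\in J$.

Fix $\xi\in U_j$. Since $\beta_{J,1}$ and $\beta_{J,2}$ are independent linear forms on $E_j$, the form $L_1(\xi,\cdot)$ is a multiple of $\beta_{J,1}$ on $E_j$. Evaluation at $e_{J,1}\in E_j$ shows that the multiplier is $L_1(\xi,e_{J,1})$. This is one linear form in $\xi$, the same for all $j\in J$. It agrees with $f$ on $\Omega_J$, because $\beta_{J,1}$ is positive there.

The second statement follows by exchanging $\xi$ and $\eta$. □

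The next lemma shows that the single condition defining $\Sigma$ preserves all the ranks indexed by $\mathcal J$.

**Lemma 5.** *A pair $(A',B')$ sufficiently close to $(A,B)$ belongs to $\Sigma$ if and only if*

$$\dim A'|_{\Omega_J}=\dim A|_{\Omega_J},\qquad \dim B'|_{\Omega_J}=\dim B|_{\Omega_J}\qquad\text{for all }J\in\mathcal J.\tag{B.3}$$

**Proof.** Suppose that (B.3) holds. The complement of each $I\in\mathcal J$ is empty or belongs to $\mathcal J$. So the space of vectors of $B'$ vanishing outside $\Omega_I$ has the same dimension as for $B$, and varies continuously. Thus $B'$ has a basis $\beta'_{I,\lambda}$ near $\beta_{I,\lambda}$, with $\beta'_{I,\lambda}$ vanishing outside $\Omega_I$. Then

$$\dim A'B'\le\sum_{I,\lambda}\dim(\beta'_{I,\lambda}A')\le2\sum_I\dim A'|_{\Omega_I}=\dim AB$$

by (B.2).

For the converse, suppose that $(A_n,B_n)\to(A,B)$ in $\Sigma$ and that (B.3) fails for all $n$, with a fixed $J$. Necessarily $J\ne[m]$. Put $S=\Omega_J$ and $S^c=\Omega\setminus S$. Rank is lower semicontinuous, so $\dim A_nB_n=\dim AB$ for large $n$, and $A_nB_n\to AB$.

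In this proof, norms and orthogonality are Euclidean. For $H\in\{A,B\}$ and $R\in\{S,S^c\}$, let $H^R$ be the space of vectors of $H$ vanishing on $R$. Diagonalize the quadratic form $\|f|_R\|^2$ on $H_n$ in an orthonormal basis. Let $H_n^R$ be spanned by the eigenvectors of the $\dim H^R$ smallest eigenvalues. On $H$ the kernel of this form is $H^R$, so $H_n^R\to H^R$. Define

$$\delta_n=\max\{\|f|_R\|:\ f\in H_n^R,\ \|f\|=1\},$$

where the maximum is also over the four choices of $(H,R)$. A rank in (B.3) can only increase under a small perturbation, so the failure of (B.3) gives $\delta_n>0$.

Lemma 4 applies to $J$ and to its complement, and is symmetric in $A$ and $B$. After passing to a subsequence, we may therefore assume that the maximum is attained by unit vectors $f_n\in A_n^S$, and that $f_n|_S/\delta_n$ converges to a unit vector $f\in\mathbb R^S$.

Fix $\lambda\in\{1,2\}$. Since $\beta_{J,\lambda}\in B^{S^c}$, there are $g_n\in B_n^{S^c}$ converging to $\beta_{J,\lambda}$. The vectors $f_ng_n/\delta_n\in A_nB_n$ are bounded, because $f_n=O(\delta_n)$ on $S$ and $g_n=O(\delta_n)$ on $S^c$. Any limit point belongs to $AB$ and equals $f\beta_{J,\lambda}$ on $S$. By Lemma 4, $f\in A|_S$.

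On the other hand, the choice of eigenvectors makes $f_n|_S$ orthogonal to $h|_S$ for every $h\in A_n$ orthogonal to $A_n^S$. In the limit, $f$ is orthogonal to $h|_S$ for every $h\in A$ orthogonal to $A^S$. These restrictions fill $A|_S$. Hence $f=0$, a contradiction. □

Near $(A,B)$ we thus have $\Sigma=\Sigma_A\times\Sigma_B$, where the two factors are defined by the two halves of (B.3).

**Lemma 6.** *The germ $(\Sigma_B,B)$ is smooth, and $(\Sigma_A,A)\sim\mathcal W$.*

**Proof.** Call a basis of $B'\in\Sigma_B$ *adapted* if it is close to $(\beta_{I,\lambda})$ and its element $\beta'_{I,\lambda}$ vanishes outside $\Omega_I$. Each element is chosen in a space of constant dimension. By Lemma 1(b), the set of all adapted bases is stably equivalent to $\Sigma_B$. Reading a basis entry by entry, we get points $\eta'_\omega$ near $\eta_\omega$, with $\eta'_\omega\in E_j$ for $\omega\in\Omega_j$. Any such points satisfy (B.3), because those indexed by $\Omega_J$ still span $E_J$. So $\Sigma_B$ is smooth.

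Define adapted bases of $A'\in\Sigma_A$ in the same way, with no support condition on the four elements corresponding to the coordinates of $\mathbb R^4$. This shows that $\Sigma_A$ is stably equivalent to the set of families $\xi'_\omega\in\mathbb R^4\oplus E_j$, $\omega\in\Omega_j$, near $\xi_\omega$, such that the points indexed by $\Omega_J$ span a space of dimension $\dim U_J$ for all $J\in\mathcal J$.

The singletons belong to $\mathcal J$. So the points indexed by $\Omega_j$ span a subspace $U'_j$ near $U_j$, and they move freely within it. By Lemma 1(b) we may retain only the subspaces $U'_j$. We parametrize them by the submersion

$$(w'_j,g_j)\longmapsto U'_j=\mathbb Rw'_j+\{g_j(e)+e:e\in E_j\},$$

where $w'_j$ is near $w_j$ and the linear map $g_j:E_j\to\mathbb R^4$ is near zero. Projecting on $E$ gives

$$\dim\sum_{j\in J}U'_j=\dim E_J+\dim\operatorname{span}\bigl(\{w'_j:j\in J\}\cup\{g_j(e_{I,\lambda})-g_k(e_{I,\lambda}):j,k\in I\cap J\}\bigr),$$

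where $I$ and $\lambda$ take all their values.

The vectors $w'_j$, $j\in J$, have rank at least that of the $w_j$. The left side therefore equals $\dim U_J$ exactly when this rank is unchanged and the differences lie in the span of these vectors. By Lemma 3, the ranks are unchanged for all $J\in\mathcal J$ exactly when $w'\in\mathcal W$. Since all pairs belong to $\mathcal J$, the conditions on the differences are equivalent to

$$g_j(e_{I,\lambda})-g_k(e_{I,\lambda})\in\operatorname{span}(w'_j,w'_k)\qquad\text{for all }I,\lambda\text{ and }j,k\in I.\tag{B.4}$$

This is a linear system in $g$, with coefficients polynomial in $w'$. It remains to show that its rank is constant.

For fixed $(I,\lambda)$, (B.4) says that the affine lines $g_j(e_{I,\lambda})+\mathbb Rw'_j$, $j\in I$, meet pairwise. No two of them are parallel. Such lines are concurrent or coplanar: if they are not concurrent, three of them form a triangle, and every other line meets that triangle in at least two points. If $|I|\ge3$, the directions span at least three dimensions by Lemma 3, so coplanarity is impossible. The lines are thus concurrent for every $I$.

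The solutions for this $(I,\lambda)$ are therefore $g_j(e_{I,\lambda})=g+t_jw'_j$, with $g\in\mathbb R^4$ and $t_j\in\mathbb R$. They form a space of dimension $4+|I|$ if $|I|\ge2$, and of dimension $4$ if $|I|=1$. Lemma 1(b) now gives $\Sigma_A\sim\mathcal W$. □

### Proof of Theorem 3.2

We have $\alpha_{[m],1}=\beta_{[m],1}=\mathbf 1$, and every element of $AB$ takes the same value at $(1,i)$ and $(2,i)$. This gives part 1. Part 2 is Lemma 4 with $J=[m]$. Part 3 follows from Lemmas 5, 6 and 3(c). □

## Appendix C: Proof of the main results

Take $A,B$ from Theorem 3.2 and put $C=(AB)^\perp$. Parts 1 and 2 of that theorem give

$$A=(BC)^\perp,\qquad B=(AC)^\perp,\qquad C=(AB)^\perp.\tag{C.1}$$

They also show that each of $A$, $B$, $C$, $A^\perp$, $B^\perp$ and $\mathbf 1^\perp$ contains $\mathbf 1$. A subspace containing $\mathbf 1$ has spanning families arbitrarily close to $\mathbf 1$, of any length not smaller than its dimension. All spanning families below are chosen in this way. The potentials are then positive, and the resulting distribution is as close to uniform as we wish.

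**Lemma 7.** *Let $A',B',C'$ be spanned by sufficiently small perturbations of spanning families of $A,B,C$. If $\langle abc\rangle=0$ for all $a\in A'$, $b\in B'$ and $c\in C'$, then the three dimensions are unchanged, $(A',B')\in\Sigma$, and $C'=(A'B')^\perp$.*

**Proof.** Each of $A'$, $B'$, $C'$, $B'C'$, $A'C'$, $A'B'$ has dimension at least that of its unperturbed version. The first three are orthogonal to the last three, respectively. By (C.1), the unperturbed dimensions in each pair add up to $2r$. So none of the six dimensions increases. □

### Proof of Theorem 4.1

By Theorems 3.1 and 3.2 and Lemma 1(a), it suffices to find potentials for $\mathcal X(F;2,r)$ at which the solution set of the defining equations is stably equivalent to $\Sigma$. For each clique and each of its configurations, we collect the $2r$ potentials in a vector of $\mathbb R^\Omega$.

*The case $F=3K_1$.* The equations are $\langle a_jb_lc_s\rangle=0$. Choose families $(a_j),(b_l),(c_s)$ spanning $A,B,C$; any lengths of at least $2r$ will do. By Lemma 7, a nearby solution amounts to a pair $(A',B')\in\Sigma$ together with vectors

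$$a_j\in A',\qquad b_l\in B',\qquad c_s\in(A'B')^\perp$$

near the chosen ones. Conversely, all such choices are solutions. The three spaces have constant dimensions on $\Sigma$, so Lemma 1(b) applies.

*The case $F=P_4$.* Index the levels along the path by $j,s,t,l$, where $j,s,l\in[2r]$ and $t\in\{0,1\}$. The equations are

$$\langle a_{js}\,g_{st}\,b_{tl}\rangle=0.\tag{C.2}$$

At the base point, let $a_{js}=a_j$ span $A$ and let $g_{s0}=\mathbf 1$. Let $(b_{0l})$ span $A^\perp$, let $(b_{1l})$ span $B$, and let $(g_{s1})$ span $C$. Then (C.2) holds.

Replacing $a_{js}$ by $a_{js}g_{s0}$ and $g_{s1}$ by $g_{s1}/g_{s0}$ splits off the $g_{s0}$ as free parameters. So we may assume $g_{s0}=\mathbf 1$ for nearby solutions also. Put $A_s=\operatorname{span}_j(a_{js})$ and $B_t=\operatorname{span}_l(b_{tl})$.

The equations with $t=0$ say that every $A_s$ is orthogonal to $B_0$. We have $\dim A_s\ge\dim A$ and $\dim B_0\ge2r-\dim A$. Hence all the $A_s$ equal one space $A'$ of dimension $\dim A$, and $B_0=A'^\perp$. The equations with $t=1$ are now those of Lemma 7, with $B'=B_1$ and $C'=\operatorname{span}_s(g_{s1})$. A nearby solution therefore amounts to $(A',B')\in\Sigma$ together with arbitrary nearby vectors

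$$a_{js}\in A',\qquad b_{0l}\in A'^\perp,\qquad b_{1l}\in B',\qquad g_{s1}\in(A'B')^\perp.$$

Lemma 1(b) applies again. Note that all the $A_s$ and $B_t$ have locally constant dimension.

*The case $F=C_4$.* There is one more potential, and the equations are

$$\langle a_{js}\,g_{st}\,b_{tl}\,e_{jl}\rangle=0.\tag{C.3}$$

We add levels that force the new potential to be trivial. Keep the levels and base values of the previous case, and give each of $s$ and $t$ a further $n=2r-1$ *new* levels, indexed by $\mathbb Z/n\mathbb Z$. Let $(f_i)_{i\in\mathbb Z/n\mathbb Z}$ be a basis of $\mathbf 1^\perp$ close to $\mathbf 1$. At the base point set:

- $e_{jl}=\mathbf 1$;
- $a_{js}=\mathbf 1$ for new $s$, and $b_{tl}=\mathbf 1$ for new $t$;
- $g_{st}=f_{s+t}$ if both $s$ and $t$ are new, and $g_{st}=\mathbf 1$ if exactly one is new.

Since $A$, $A^\perp$ and $B$ are contained in $\mathbf 1^\perp$, (C.3) holds.

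Consider a nearby solution. Absorbing free factors into $a_{js}$ and $b_{tl}$, we may assume $e_{j1}=e_{1l}=\mathbf 1$. Fix $j$ and a new $t$. As $s$ runs over the new levels, the $2r-1$ vectors $a_{js}g_{st}$ are linearly independent. So their orthogonal complement is a line, and by (C.3) it contains $b_{tl}e_{jl}$ for every $l$. Taking $j=1$ shows that all the $b_{tl}$ are proportional to $b_{t1}$. Taking any $j$ then shows that $e_{jl}$ is a scalar multiple of $\mathbf 1$. Symmetrically, for new $s$, all the $a_{js}$ are proportional to $a_{1s}$.

These proportionalities define a manifold, in variables that do not occur in the previous case. On it, (C.3) reduces to (C.2), now for all levels. The equations with $s$ and $t$ both old form the system of the previous case. For each other pair $(s,t)$, they say that $g_{st}\in(A_sB_t)^\perp$, and $g_{st}$ occurs in no other equation. One of $A_s,B_t$ is a line spanned by a positive vector. So $\dim A_sB_t$ equals the dimension of the other, which is locally constant. By Lemma 1(b), the germ is stably equivalent to that of the previous case. □

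### Proof of Theorem 4.2

Part 1 follows from Theorem 3.1, because the product there is empty.

*Part 2.* Let $F$ have exactly two cliques $K_1,K_2$. For each configuration of $K_1\cap K_2$, arrange the potentials of the $x$th mixture in matrices $P_x$ and $Q_x$. The rows of $P_x$ are the configurations of $K_1\setminus K_2$, the columns of $Q_x$ are those of $K_2\setminus K_1$, and the inner index is $i$. By Lemma 1(a), every germ of $\mathcal X(F;k,r)$ is stably equivalent to a product of germs of

$$\mathcal D=\{(P_x,Q_x)_x:\ P_1Q_1=\dots=P_kQ_k\}.$$

By Theorem 3.1, it suffices to show that each germ of $\mathcal D$ is of linear type.

Let the common product $H$ have rank $\rho$ at the base point. After permuting rows and columns, its leading $\rho\times\rho$ block $H_{11}$ is invertible. For each $x$, make a change of basis of $\mathbb R^r$, depending analytically on the first $\rho$ rows of $P=P_x$, that gives

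$$P=\begin{pmatrix}I&0\\P_{21}&P_{22}\end{pmatrix},\qquad Q=\begin{pmatrix}Q_{11}&Q_{12}\\Q_{21}&Q_{22}\end{pmatrix}.$$

The Schur complement of $H_{11}=Q_{11}$ in $H=PQ$ equals $\bar P\bar Q$, where

$$\bar P=P_{22},\qquad\bar Q=Q_{22}-Q_{21}Q_{11}^{-1}Q_{12}.$$

The original first $\rho$ rows of $P$, together with $Q_{21}$, $H_{11}$, $H_{12}$, $H_{21}$, $\bar P$ and $\bar Q$, are local coordinates for the pair $(P,Q)$. So the germ is stably equivalent to that of

$$\bar P_1\bar Q_1=\dots=\bar P_k\bar Q_k\tag{C.4}$$

at a point where all these products vanish.

For each $x$, choose a fixed basis of the inner space whose first vectors span the kernel of the base value of $\bar P_x$. In this basis

$$\bar P_x\bar Q_x=P'_xQ'_x+P''_xQ''_x,$$

where $P'_x=0$ and $Q''_x=0$ at the base point. The equations (C.4) are homogeneous linear in $w=(P'_x,Q''_x)_x$, with coefficients depending on $s=(P''_x,Q'_x)_x$. Hence the germ is of linear type. By Lemma 2 it is not stably equivalent to the cusp.

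Now let all variables have at least two levels, and take all potentials equal to one. Then $k\ge2$, $\rho=1$, and $\bar P_x$ and $\bar Q_x$ are non-empty zero matrices. The solution set of (C.4) is a closed cone. It contains the subspaces $\{\bar P=0\}$ and $\{\bar Q=0\}$ but not their sum, so the tangent cone is not a linear space. This persists under products, and the uniform distribution is singular.

*Part 3 and the last assertion.* We first check that a graph $F$ with at least three cliques has an induced $3K_1$, $P_4$ or $C_4$. Otherwise, its complement has no triangle, no induced $P_4$ and no induced pair of disjoint edges. So the complement has at most one connected component containing an edge. That component has no induced odd cycle and has diameter at most two, so it is complete bipartite. Then $F$ has at most two cliques, a contradiction.

A graph satisfying the hypothesis of the last assertion therefore has an induced subgraph $G_F$ with $F$ as in Theorem 4.1. Give one level to every vertex outside this subgraph. Conditions (C1), (C2a) and (C3b) then reduce to those of $G_F$, and Theorem 4.1 shows that $G$ is universal.

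If $G$ has isolated critical children, a critical child $v$, one of its parents and $\operatorname{nb}(v)$ induce $G_{F_v}$, because no neighbour of $v$ is a child. This proves part 3. □

### Proof of Theorem 4.3

The graph $G_{3K_1}$ has five vertices and is universal. Let $G$ have at most four vertices. If it has no critical child, its models are smooth. Otherwise it consists of a component $a-v-c$ and a parent $u$ of $v$.

If $v$ is the only child, then $\kappa(G)=2$ and part 2 of Theorem 4.2 applies. If $a$, say, is also a child, the model is defined by $a\perp c\mid u,v$, together with $c\perp u$ when $c$ is not a child. In both cases it is the model of a directed acyclic graph, and is smooth. So the cusp never occurs, and $G$ is not universal. □

## References

[1] Andersson, S.A., Madigan, D. and Perlman, M.D. (2001). Alternative Markov properties for chain graphs. *Scand. J. Stat.* **28** 33–85.

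[2] Bergsma, W.P. and Rudas, T. (2002). Marginal models for categorical data. *Ann. Statist.* **30** 140–159.

[3] Boege, T. (2021). Incidence geometry in the projective plane via almost-principal minors of symmetric matrices. arXiv:2103.02589.

[4] Clarke, O., Grace, K., Mohammadi, F. and Motwani, H.J. (2021). Matroid stratifications of hypergraph varieties, their realization spaces, and discrete conditional independence models. arXiv:2103.16550.

[5] Colombi, R. and Forcina, A. (2012). A class of smooth models satisfying marginal and context specific conditional independencies. arXiv:1210.8050.

[6] Drton, M. (2009). Discrete chain graph models. *Bernoulli* **15** 736–753.

[7] Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* **37** 979–1012.

[8] Jelisiejew, J. (2020). Pathologies on the Hilbert scheme of points. *Invent. Math.* **220** 581–610.

[9] Karp, R.M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations* 85–103. New York: Plenum.

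[10] Lauritzen, S.L. (1996). *Graphical Models*. New York: Oxford Univ. Press.

[11] Lee, S.H. and Vakil, R. (2012). Mnëv–Sturmfels universality for schemes. arXiv:1202.3934.

[12] Mnëv, N.E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar. Lecture Notes in Math.* **1346** 527–543. Berlin: Springer.

[13] Nicolussi, F. and Colombi, R. (2017). Type II chain graph models for categorical data: A smooth subclass. *Bernoulli* **23** 863–883.

[14] Shitov, Y. (2016). How hard is the tensor rank? arXiv:1611.01559.

[15] Vakil, R. (2006). Murphy's law in algebraic geometry: Badly-behaved deformation spaces. *Invent. Math.* **164** 569–590.
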